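# Competitive Scheduling for Minimizing Stale Age in Closed-Loop Industrial Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract***—In a closed-loop sensor-actuator network, a sensor sleeps for a setup time after each of its samples is served, so future arrivals depend on the schedule. We ask how close an online scheduler can come to the least total stale age (waiting plus processing time) of $M$ flow-lines. The setup times are arbitrary, fixed in advance and unknown to the scheduler. Each sample takes one slot, slots are ON independently with probability $p$, and there are no hard deadlines. The scheduler has $\sigma\ge1$ times the bandwidth of a clairvoyant benchmark and knows the total number of samples. For every fixed $p$ and fixed non-integer $\sigma>1$, we prove that the best randomized competitive ratio is $M^{1/\lceil\sigma\rceil}$, up to a factor $O(\log^2M)$. Hence no constant amount of extra bandwidth replaces knowledge of the future, and the exponent improves only in steps. At integer $\sigma$ a gap remains: for $\sigma=1$ the ratio lies between $\Omega(M^{1/2})$ and $O(M^{3/4}\log^2M)$. On a reliable channel every deterministic policy loses a factor $\Omega(M/\sigma)$. For $\sigma=1$ and every fixed $p$, Highest Latency First with ties broken by index loses a factor $\Theta(M)$.

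## I. INTRODUCTION

Age of Information (AoI) [1] measures how old a controller's view of a plant is. In an industrial control loop, part of this age is spent executing the previous command and cannot be avoided. Sinha and Roy [2]–[4] call this part the *useful age* and the remainder the *stale age*. They argue that the stale age is what a scheduler should minimize.

### A. Background and Motivation

In the network of [2], each sensor-actuator pair, or *flow-line*, goes to sleep when its sample is served and wakes when the actuation is complete. The greedy policy Deadline-aware Highest Latency First (HLF-D) is analyzed there for a utility of information. The analysis relies on Assumption I of [2], under which the number of newly active sensors in each slot is the same for all policies.

This assumption removes the feedback from the loop. If arrivals do not depend on the policy, every work-conserving policy minimizes the queue length in every slot, and hence the total stale age. In the actual loop, delaying one sample delays all later samples of that flow-line. A decision that costs nothing now may make many flow-lines wake together for a long time afterwards.

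We therefore drop the assumption and address two questions. How well can an online policy do? How much extra bandwidth makes up for not knowing the setup times?

### B. Related Literature

Papers [2]–[4] introduce the model and the highest-latency rules. Reference [5] gives guarantees for AoI scheduling without setup times. Papers [6] and [7] show that closed and open workloads behave very differently, and that weakly coupled timers can synchronize.

The closest mathematical work concerns non-clairvoyant flow time. If all setup times after the first are zero, a flow-line is a job of unknown size. For $n$ such jobs, the best randomized ratio is $\Theta(\log n)$ [8], [9], and speed $1+\varepsilon$ gives a constant ratio [10]. Edmonds [11] and Edmonds and Pruhs [12] allow sequential phases, which play the role of setup times. They obtain constant ratios at speeds $2+\varepsilon$ and $1+\varepsilon$, respectively. Their objective includes the length of the sequential phases, so it gives no guarantee for the stale age alone. Online scheduling of threads of dependent jobs is studied in [13], and offline scheduling of chains with delays in [14]. We know of no earlier bound on the ratio for stale age other than the trivial $O(M)$.

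Our policy borrows random initial delays from offline routing and job-shop scheduling [15], [16], together with the standard device of doubling a guess of the optimum. The lower bounds use an exponential moment estimate in the style of Kingman [17] and Yao's averaging argument [18].

### C. Contribution

All results concern the total stale age of one-slot samples without hard deadlines. Setup times are fixed independently of the channel and of the policy's random choices. The constants may depend on $p$ and $\sigma$.

- *A randomized policy, the Random Offset Ladder (ROL), has ratio $O(M^{1/\lceil\sigma\rceil}\log^2M)$ for $\sigma>1$ and $O(M^{3/4}\log^2M)$ for $\sigma=1$, when the number $N$ of samples is known. If $N$ is unknown, one factor $\log M$ becomes $\log N$ (Theorem-I).*
- *Every randomized policy has ratio $\Omega(M^{1/(\lfloor\sigma\rfloor+1)})$ (Theorem-II). This matches the exponent of ROL for every non-integer $\sigma>1$.*
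- *For $p=1$, every deterministic policy has ratio at least $M/(6\lceil\sigma\rceil)$ (Theorem-III).*
- *For $\sigma=1$ and every $p$, HLF-D with no critical samples and ties broken by index has ratio $\Theta(M)$ (Theorem-IV).*

### D. Organization

Sec. II gives the model and Sec. III the objective. Sec. IV defines ROL and proves the four theorems. Sec. V discusses them, and Sec. VI concludes.

### E. Notation

The index $i$ denotes a flow-line and $k$ one of its samples. Parameters introduced in a subsection of Sec. IV are local to it. Table-I lists the symbols used throughout.

**TABLE-I: List of Notations**

| Notation | Description |
|---|---|
| $M$, $N$ | Numbers of flow-lines and of samples |
| $p$, $\sigma$ | ON probability and bandwidth factor |
| $c_i(k)$ | Setup time of flow-line $i$ after sample $k$ |
| $\tau_{ik}$, $r_{ik}$ | Service slot and nominal time of a sample |
| $V_i$, $V$ | Total stale age of flow-line $i$ and of the network |
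| $\mathrm{OPT}$ | Expected cost of the clairvoyant benchmark |

## II. SYSTEM MODEL

There are $M\ge2$ flow-lines, and time consists of slots $t=1,2,\dots$. An *instance* gives each flow-line $i$ a number $n_i\ge1$ of samples and integer setup times $c_i(0),\dots,c_i(n_i-1)\ge0$. Put $N=\sum_i n_i$ and $\tau_{i0}=0$. Sample $k$ is *active* from slot $\tau_{i,k-1}+c_i(k-1)+1$ up to and including the slot $\tau_{ik}$ in which it is served.

Each slot is ON independently with probability $p\in(0,1]$. At *bandwidth* $\sigma\ge1$, the $n$-th ON slot can serve $\lfloor\sigma n\rfloor-\lfloor\sigma(n-1)\rfloor$ active samples. Thus any $n$ consecutive ON slots have capacity between $\lfloor\sigma n\rfloor$ and $\lceil\sigma n\rceil$. The case $\sigma=1$ is the channel of [2]. Samples are never dropped, so flow-lines never need regeneration.

An *online policy* knows $M$, $p$, $\sigma$ and, unless stated otherwise, $N$. It sees a sample when the sample becomes active. It may idle and may randomize. The instance is fixed before the channel and the policy's random choices are drawn.

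## III. MATHEMATICAL FORMULATIONS

The stale age of sample $k$ is the number of slots in which it is active, namely $\tau_{ik}-\tau_{i,k-1}-c_i(k-1)$. Define its *nominal time* by $r_{ik}=c_i(0)+\dots+c_i(k-1)$. The stale ages of the first $k$ samples add up to $\tau_{ik}-r_{ik}$. Hence

$$V_i=\tau_{i,n_i}-r_{i,n_i},\qquad V=\sum_iV_i. \tag{1}$$

The benchmark knows the instance and the whole channel realization, has bandwidth $1$, and minimizes $V$. Let $\mathrm{OPT}$ be its expected cost. Under a work-conserving policy, the expected number of slots containing an active sample is at most $N/p$. Each such slot costs at most $M$, so

$$N\le \mathrm{OPT}\le MN/p. \tag{2}$$

The same argument shows that every work-conserving policy has $E[V]\le (M/p)\,\mathrm{OPT}$.

We use the Chernoff bounds for a sum $Y$ of independent indicators and $0<\eta\le1$. If $E[Y]\le\mu$, then $P(Y>(1+\eta)\mu)\le e^{-\eta^2\mu/3}$. If $E[Y]=\mu$, then $P(Y<(1-\eta)\mu)\le e^{-\eta^2\mu/2}$.

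**Objective: find an online policy of bandwidth $\sigma$ that minimizes the competitive ratio $\sup E[V]/\mathrm{OPT}$, where the supremum is over all instances with $M$ flow-lines.**

## IV. NEAR-OPTIMALITY OF THE RANDOM OFFSET LADDER ALGORITHM

### A. The Algorithm and Its Guarantee

Suppose that all flow-lines are shifted by independent random offsets from one range, much longer than the delays they suffer under the benchmark. Their samples then arrive at a rate of at most about $p$. Some flow-lines have delays too large for this range, and the policy cannot observe which. ROL moves suspects to longer and longer ranges. Each range consumes one unit of bandwidth.

The parameters are integers $L\ge1$ and $b\ge2$, a real $\varepsilon\in(0,1/10]$, the frame length

$$W=\lceil 32\ln M/(\varepsilon^2p)\rceil,$$

and an initial budget $Z_1\le N$ that is a positive multiple of $M$.

**Definition (ROL).**

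*(i) Frames.* Time is divided into frames $f=1,2,\dots$. At the start of a frame, ROL selects a batch of active samples and serves it as fast as possible. The frame lasts $W$ slots, and is extended if necessary until the batch is served. Put

$$\beta_{i0}=0,\qquad \beta_{ik}=\beta_{i,k-1}+1+\lceil c_i(k-1)/W\rceil .$$

Flow-line $i$ has an integer *offset* $o_i$. Its next unserved sample $k$ is *booked* for frame $\beta_{ik}+o_i$.

*(ii) Levels and phases.* Each flow-line has a level in $\{1,\dots,L+1\}$, initially $1$. A *promotion* raises the level by one. Phase $h=1,2,\dots$ has budget $Z=Z_h=2^{h-1}Z_1$. At its start, put $\Delta_j=b^jZ/M$ and draw independent uniform variables $U_{ij}\in\{0,\dots,\Delta_j-1\}$ for all $i$ and all $j\le L$. During the phase, a flow-line at level $j\le L$ has offset $o_i=\Delta_j+U_{ij}$. A flow-line promoted to level $L+1$ keeps its last offset.

*(iii) Batches.* At the start of frame $f$, apply Steps 1 and 2, for each $j\le L$, to the level-$j$ samples booked for $f$.

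1. If sample $k$ of flow-line $i$ has $U_{ij}+2k\ge\Delta_j$, promote $i$ and charge $\Delta_j$.
2. If at most $(1+3\varepsilon)pW$ samples remain, put them in the batch. Otherwise give each of their flow-lines a *strike*, charged $\min(M,\Delta_j)$. Promote each flow-line whose strike charges at this level, in this phase, now total at least $\Delta_j$. The other struck samples are *pardoned* and put in the batch.

If these steps would take the total charge of the phase above $Z$, cancel them and begin the next phase. In either case, finish with Step 3.

3. Add level-$(L+1)$ samples booked for $f$ to the batch while it has fewer than $pW$ samples. Increase the offset by one for each such sample that is left out.

Offsets never decrease. They strictly increase on promotion to a level at most $L$, and at levels at most $L$ when a new phase begins. Thus a booked sample is either served in its frame or rebooked for a later one. At least $\lceil c_i(k-1)/W\rceil$ whole frames separate the service of sample $k-1$ from the booking of sample $k$. Therefore every sample booked for $f$ is active when $f$ starts, and ROL is an online policy. Note also that

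$$r_{ik}/W+k\le\beta_{ik}\le r_{ik}/W+2k. \tag{3}$$

***Lemma-I:*** *Conditionally on the history before it, a phase with budget $Z$ is ended with probability at most $4L\cdot\mathrm{OPT}/Z$.*

***Proof:*** Fix $j\le L$ and write $\Delta=\Delta_j$ and $U_i=U_{ij}$. We show that the expected charge at level $j$, including a final cancelled step if there is one, is at most $4\,\mathrm{OPT}$. Markov's inequality then proves the lemma.

Step 1 can promote $i$ only if $U_i+2n_i\ge\Delta$, which has probability at most $2n_i/\Delta$. Its expected charge is therefore at most $2N$.

To analyze the strikes, draw an independent copy $\omega$ of the channel. Let $\tau^*_{ik}$ be a benchmark schedule for $\omega$, and let $y_i$ be the cost of flow-line $i$ in it. Then $E[\sum_i y_i]=\mathrm{OPT}$ and $r_{ik}<\tau^*_{ik}\le r_{ik}+y_i$. By (3),

$$1-y_i/W\le\beta_{ik}-\tau^*_{ik}/W<2k. \tag{4}$$

Call $i$ *misaligned* if $U_i<y_i/W-1$. The expected number of misaligned flow-lines is at most $\mathrm{OPT}/(W\Delta)$.

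Suppose that $i$ is not misaligned and that its sample $k$ reaches Step 2 at level $j$ in frame $f$. Then $f=\beta_{ik}+\Delta+U_i$ and $U_i+2k<\Delta$. By (4), $0\le f-\Delta-\tau^*_{ik}/W<\Delta$, that is,

$$\tau^*_{ik}\in I_f:=\big((f-2\Delta)W,\ (f-\Delta)W\big].$$

Let $Y_f$ count all flow-lines $i$, whatever their level, that have a sample $k$ with $\tau^*_{ik}\in I_f$ and $\beta_{ik}+\Delta+U_i=f$. Given $\omega$, this is a sum of independent indicators. Its mean is at most $1/\Delta$ times the number of ON slots of $\omega$ in $I_f$, because the benchmark serves at most one sample per ON slot.

Let $Y_f^{(i)}$ be the same count with flow-line $i$ omitted. Apply the Chernoff bound first to the ON slots in $I_f$, with threshold $(1+\varepsilon)pW\Delta$, and then to the indicators. For every fixed $f$, this gives

$$P\big(Y_f^{(i)}>(1+\tfrac32\varepsilon)pW\big)\le e^{-\varepsilon^2pW/3}+e^{-\varepsilon^2pW/14}\le 1/M. \tag{5}$$

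Put $F_f=Y_f$ if $Y_f>(1+2\varepsilon)pW$, and $F_f=0$ otherwise. Since $\varepsilon pW\ge2$, the sum $\sum_fF_f$ is at most the number of pairs $(i,k)$ for which the event in (5) holds at $f=\beta_{ik}+\Delta+U_i$. The variables $Y_f^{(i)}$ are independent of $U_i$. Hence $E[\sum_fF_f]\le N/M$.

Consider a frame in which $S>(1+3\varepsilon)pW$ flow-lines are struck, $B$ of them misaligned. Then $S\le B+Y_f$. If $Y_f\le(1+2\varepsilon)pW$, it follows that $B\ge\varepsilon S/(1+3\varepsilon)\ge\varepsilon S/2$. In all cases,

$$S\le 2B/\varepsilon+F_f .$$

One strike costs at most $M$, and all level-$j$ strikes of one flow-line in the phase cost at most $2\Delta$. Summing over frames, the expected strike charge is at most

$$\frac2\varepsilon\cdot2\Delta\cdot\frac{\mathrm{OPT}}{W\Delta}+M\cdot\frac NM\le2\,\mathrm{OPT}.$$

Adding $2N\le2\,\mathrm{OPT}$ completes the proof. ∎

***Lemma-II:*** *Let $h^*$ be the least $h$ with $Z_h\ge16L\cdot\mathrm{OPT}$. If $L(1+3\varepsilon)\le(1-2\varepsilon)\sigma$, then ROL satisfies*

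$$E[V]\le C_p\,h^*\big(L^2Wb+Mb^{-L}\big)\,\mathrm{OPT}, \tag{6}$$

*where $C_p$ depends only on $p$. If instead $L=\sigma=1$, then (6) holds with $(6\varepsilon M/p)\,\mathrm{OPT}$ added to its right side.*

***Proof:*** Let $H$ be the number of phases. By Lemma-I, $P(H\ge h^*+t)\le4^{-t}$ for $t\ge0$. Since $Z_1\le\mathrm{OPT}$, we have $Z_{h^*}\le32L\cdot\mathrm{OPT}$. Therefore

$$E[H]\le2h^*,\qquad E[HZ_H]\le(2h^*+2)Z_{h^*}\le128Lh^*\,\mathrm{OPT}. \tag{7}$$

Let $X$ be the total number of slots by which frames are extended, and let $o_i$ now denote the final offsets. Frame $f$ ends by slot $fW+X$. By (1) and (3),

$$V\le2WN+W\sum_io_i+MX. \tag{8}$$

*Offsets.* Every promotion out of level $j$ accounts for a charge of at least $\Delta_j$. So there are at most $M/b^j$ of them per phase, and at most $HM/b^j$ in all. A flow-line at level $j\le L$ has offset less than $2b^jZ_H/M$. Step 3 increases offsets only in frames that serve at least $pW$ samples, and there are at most $N/(pW)$ such frames. Hence

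$$W\sum_io_i\le2LWb\,HZ_H+\frac{HM}{b^L}\cdot\frac Np. \tag{9}$$

*Extensions.* Consider a batch with $S_1$ pardoned samples and $S_0$ others. By Steps 2 and 3, $S_0\le L(1+3\varepsilon)pW$. The batch needs at most $\lceil S_0/\sigma\rceil+S_1$ ON slots, and it is selected before the channel states of its frame are drawn.

Suppose that $n\le(1-\varepsilon)pW$ ON slots are needed. An extension then has probability at most $e^{-\varepsilon^2pW/2}\le1/M$, and its expected length is at most $n/(pM)$. Each further ON slot needed adds at most $1/p$ to this expectation.

Under the first hypothesis, $\lceil S_0/\sigma\rceil\le(1-\varepsilon)pW$. The expected extension is then at most $S_0/(pM)+S_1/p$.

If $L=\sigma=1$, then $S_0$ exceeds $\lfloor(1-\varepsilon)pW\rfloor$ by at most $5\varepsilon pW$. When it does exceed that value, $5\varepsilon pW\le6\varepsilon S_0$. So the expected extension grows by at most $6\varepsilon S_0/p$.

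A pardoned strike is charged exactly $M$, so the number of pardons in all phases is at most $2Z_H/M$. Summing over frames gives

$$E[MX]\le N/p+2E[Z_H]/p,$$

with $6\varepsilon MN/p$ added when $L=\sigma=1$. Combine this with (2) and (7)–(9). ∎

***Theorem-I:*** *Fix $p\in(0,1]$ and $\sigma\ge1$. With suitable parameters, ROL has competitive ratio $O(M^{1/\lceil\sigma\rceil}\log^2M)$ if $\sigma>1$, and $O(M^{3/4}\log^2M)$ if $\sigma=1$. If $N$ is unknown, the same bounds hold for $E[V]/\mathrm{OPT}$ with $\log M\log N$ in place of $\log^2M$.*

***Proof:*** For $\sigma>1$, take $L=\lceil\sigma\rceil-1<\sigma$. Choose a constant $\varepsilon$ with $L(1+3\varepsilon)\le(1-2\varepsilon)\sigma$, and take $b=\lceil M^{1/(L+1)}\rceil$. Then $W=O(\log M)$ and $Mb^{-L}\le b$.

For $\sigma=1$, take $L=1$, $\varepsilon=M^{-1/4}/10$ and $b=\lceil M^{1/4}\rceil$. Then $W=O(M^{1/2}\log M)$.

In both cases $h^*\le6+\log_2(L\cdot\mathrm{OPT}/Z_1)$. By (2), this is $O(\log M)$ for $Z_1=M\lfloor N/M\rfloor$. It is $O(\log N)$ for $Z_1=M$, a choice that does not use $N$. Now apply Lemma-II. ∎

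### B. A Lower Bound for All Policies

Two lemmas are needed. The first turns a timetable with a little slack into a cheap schedule on the unreliable channel.

***Lemma-III:*** *For every $g>1/p$ there is an integer $w\ge1$, depending only on $p$ and $g$, with the following property. Suppose that the samples have real target times $s_{ik}$, any two at least $g$ apart. Suppose that $x_{ik}=s_{ik}-r_{ik}$ satisfies $x_{i1}\ge0$ and $x_{i,k+1}\ge x_{ik}+w$. Then*

$$\mathrm{OPT}\le\sum_ix_{i,n_i}+wM.$$

***Proof:*** Serve the samples in increasing order of their targets. Serve each in the first ON slot that follows $\lfloor s_{ik}\rfloor$, the preceding service, and $\tau_{i,k-1}+c_i(k-1)$. Put $d=\tau_{ik}-s_{ik}$. Let $d'$ and $d''$ be the corresponding quantities for the preceding sample in this order and for the preceding sample of the same flow-line. Omitting terms that do not exist, we have

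$$d\le G+\max(0,\ d'-g,\ d''-w),$$

where $G$ is geometric with mean $1/p$ and independent of the earlier services.

Since $g>E[G]$, there is $\theta>0$ such that $\psi=E[e^{\theta G}]$ satisfies $\psi e^{-\theta g}<1$. Choose $w_0$ with $\rho=\psi(e^{-\theta g}+e^{-\theta w_0})<1$. For $w\ge w_0$, bounding the maximum of the exponentials by their sum gives, by induction, $E[e^{\theta d}]\le\psi/(1-\rho)$ for every sample. Take $w\ge\max(w_0,\theta^{-1}\ln(\psi/(1-\rho)))$. Then $E[d]\le w$, and (1) gives the claim. ∎

The second lemma provides a pattern that no slowly growing delay can align with itself.

***Lemma-IV:*** *For every $\delta\in(0,1/2)$ there is $\gamma\in(0,\delta^2]$ such that, for all large $b$, some set $\mathcal H\subseteq\{0,\dots,b-1\}$ with $|\mathcal H|\ge\delta b/2$ has the following property. For every non-decreasing integer function $u:\{0,\dots,b-1\}\to[1,\gamma b]$,*

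$$|\{a\in\mathcal H:\ a-u(a)\in\mathcal H\}|\le5\delta^2b.$$

***Proof:*** Put each element in $\mathcal H$ independently with probability $\delta$. Fix $u$ and set $v(a)=a-u(a)$. We have $v(a+1)\le v(a)+1$ and $v(b-1)-v(0)\ge b-\gamma b$. Hence $v$ reaches a new maximum at all but at most $\gamma b$ arguments.

On these arguments $v$ is injective, and $v(a)<a$. The corresponding edges $\{a,v(a)\}$ with $v(a)\ge0$ therefore form disjoint paths, which split into two matchings. For each matching, the number of edges inside $\mathcal H$ exceeds $2\delta^2b$ with probability at most $e^{-\delta^2b/3}$. If neither does, the count in the lemma is at most $4\delta^2b+\gamma b\le5\delta^2b$.

There are at most $\binom{b+\lfloor\gamma b\rfloor}{\lfloor\gamma b\rfloor}$ functions $u$. This is at most $e^{\delta^2b/6}$ when $\gamma$ is small enough. A union bound finishes the proof, since $|\mathcal H|\ge\delta b/2$ with probability tending to one. ∎

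***Theorem-II:*** *Fix $p\in(0,1]$ and $\sigma\ge1$, and put $K=\lfloor\sigma\rfloor+1$. There are constants $c,C>0$ with the following property. For all large $M$ and every randomized online policy of bandwidth $\sigma$, there are instances with arbitrarily large $N$ on which*

$$\mathrm{OPT}\le CN\qquad\text{and}\qquad E[V]\ge cM^{1/K}N.$$

*This holds even if the policy knows the whole channel realization and is told each setup time when that setup begins.*

***Proof:*** We build $K$ groups of flow-lines that take turns under the benchmark. A preamble forces groups $2,\dots,K$ to run late under the policy, each on its own time scale. All $K$ groups then demand the channel together.

#### B.1. Constants

Choose a rational $g$ with $1/p<g<K/(\sigma p)$, and take $w$ from Lemma-III. Choose $\delta>0$ with

$$K(1-58\delta)>\sigma pg(1+\delta)+\delta, \tag{10}$$

and take $\gamma$ from Lemma-IV. Put

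$$J=\lceil8K^2g/\delta\rceil,\qquad\lambda=52w,\qquad\kappa=\min\{\gamma\delta/2,\ \delta(\delta/2)^{K-1}\}.$$

Let $b=\lfloor(M/(\lambda JK))^{1/K}\rfloor$, which is large when $M$ is, and take $\mathcal H$ from Lemma-IV. Put $m_j=\lambda b^{K+1-j}$. Let $\ell\ge M/\delta$ be a sufficiently large multiple of $m_1$ such that $g\ell$ is an integer. Finally, put

$$\ell_j=\ell b^{j-1},\qquad Z=\ell_{K+1}.$$

Then $m_j\ell_j=\lambda Z$ and $m_j\le\delta\ell$.

#### B.2. The instances

Group 1 is a single team of $m_1$ flow-lines. For $2\le j\le K$, group $j$ consists of $J$ teams of $m_j$ flow-lines each. One team is *chosen* in each group, uniformly and independently. These choices are the only random part of the instance.

To *deal* a position $\nu$ to a team of group $j$, from origin $T'$, means to give member number $\nu\bmod m_j$ a sample with *listed time* $T'+g\nu$. Put $T_2=2w$, $T_{j+1}=T_j+12Jg\ell_j$ and $T=T_{K+1}$.

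*Preamble.* For $2\le j\le K$, deal the positions $0,\dots,12\ell_j-1$ from origin $T_j$ to every team of group $j$.

*Main part.* For $0\le\nu<Z$, define the digits $d_j(\nu)=\lfloor\nu/\ell_j\rfloor\bmod b$ for $2\le j\le K$. Deal $\nu$ from origin $T$ to the chosen team of group $j$, where $j$ is the largest index with $d_j(\nu)\notin\mathcal H$. If there is no such index, deal it to group 1.

The groups use at most $M$ flow-lines. Give each remaining flow-line one sample, at the successive listed times $T+gZ,\ T+g(Z+1),\dots$.

If the $k$-th sample of flow-line $i$ has listed time $s^\circ_{ik}$, define

$$r_{ik}=\lfloor s^\circ_{ik}\rfloor-2wk.$$

These numbers are nonnegative and non-decreasing in $k$, so they define setup times. A flow-line of group $j$ has at most $13\ell_j/\lambda$ samples, and therefore

$$0\le s^\circ_{ik}-r_{ik}\le\ell_j. \tag{11}$$

The number $N$ does not depend on the choices, and $N=\Theta(Z)$.

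#### B.3. The benchmark

Use the listed times as targets, except that the $J-1$ unchosen teams of group $j$ are delayed by $12g\ell_j,\ 24g\ell_j,\dots,12(J-1)g\ell_j$, respectively. The hypotheses of Lemma-III hold. By (11),

$$\mathrm{OPT}\le\sum_{j=1}^KJm_j(1+12Jg)\ell_j+O(M)=O(Z).$$

#### B.4. Counting services

We may assume that the policy serves all samples, since otherwise its cost is infinite. Let $A_i(t)$ be the number of slots up to $t$ in which flow-line $i$ is active, and put $\phi_i(t)=t-A_i(t)$. The function $\phi_i$ is non-decreasing, and $\phi_i(\tau_{ik})=r_{ik}$. Thus $\phi_i(t_1)<r_{ik}<\phi_i(t_2)$ implies $t_1<\tau_{ik}<t_2$.

Suppose that all positions in $[\nu_1,\nu_2)$ are dealt from origin $T'$ to the team of $i$, in group $j$. The resulting nominal times of $i$ have gaps at most $gm_j$. By (11), they span the interval

$$\mathcal R=[\,T'+g(\nu_1+\ell_j),\ T'+g(\nu_2-2\ell_j)\,].$$

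We obtain the following fact.

**(★)** *If $\mathcal R\cap(\phi_i(t_1),\phi_i(t_2))$ has length $z$, then $i$ is served at least $z/(gm_j)-1$ times in the slots of $(t_1,t_2]$.*

#### B.5. The chosen teams run late

Fix $j\ge2$ and put $t^*=T_j+10g\ell_j$. By (11), no flow-line of group $j$ can have its last preamble sample served by slot $t^*$. So the run up to $t^*$ does not depend on which team of group $j$ is chosen.

Call a flow-line of group $j$ *punctual* if $A_i(t^*)<3g\ell_j$. For such a flow-line, (★) applies with $z\ge6g\ell_j$ and gives at least $5\ell_j/m_j$ services in $(T_j,t^*]$. These slots have capacity at most $10Kg\ell_j$. Hence at most $2Kgm_j$ flow-lines are punctual, and at most $2Kg/\delta$ teams contain more than $\delta m_j$ of them.

The chosen team is one of these with probability at most $1/(4K)$. So the following event has probability at least $3/4$.

**(E1)** *For every $j\ge2$, all but at most $\delta m_j$ members of the chosen team satisfy $A_i(T)\ge3g\ell_j$.*

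#### B.6. Late teams overload the channel

The positions dealt to group 1 form $Q=|\mathcal H|^{K-1}$ intervals $[q\ell_2,(q+1)\ell_2)$. Call the corresponding slot intervals $(T+gq\ell_2,\ T+g(q+1)\ell_2]$ *cells*. Put $\Lambda=Q\ell_2$, so that $\Lambda\ge(\delta/2)^{K-1}Z$.

The cells contain $g\Lambda$ slots, and each cell can serve at most $\sigma$ times its number of ON slots, plus one. For large $\ell$, the law of large numbers gives the following event probability at least $3/4$.

**(E2)** *The cells have total capacity at most $(\sigma pg(1+\delta)+\delta)\Lambda$.*

Assume (E1), (E2) and $V\le\kappa bZ$. We show that each group is served at least $(1-58\delta)\Lambda$ times in the cells. By (10), this contradicts (E2).

*Group 1.* In any cell, (★) applies to member $i$ with $z\ge g\ell_2-3g\ell_1-V_i$. Also $V/m_1\le\kappa\ell_2$. Summing over the members gives at least

$$\ell_2-3\ell_1-\kappa\ell_2-m_1\ge(1-3\delta)\ell_2$$

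services in each cell.

*Group $j\ge2$.* Call a member of the chosen team *typical* if $A_i(T)\ge3g\ell_j$ and $V_i\le\gamma bg\ell_j/2$. At most $2\kappa Z/(\gamma\ell_j)\le\delta m_j$ members violate the second condition. With (E1), at least $(1-2\delta)m_j$ members are typical. Fix one of them, $i$.

Consider an interval $[q\ell_{j+1},(q+1)\ell_{j+1})$ of positions whose digits $d_K,\dots,d_{j+1}$ all lie in $\mathcal H$. For $j=K$ this is the whole main part. It consists of blocks $a=0,\dots,b-1$ of $\ell_j$ positions each. Block $a$ corresponds to the slots $(t_a,t_{a+1}]$, where $t_a=T+gq\ell_{j+1}+ag\ell_j$. The blocks outside $\mathcal H$ are dealt entirely to the team of $i$. Put

$$u(a)=\lfloor A_i(t_a)/(g\ell_j)\rfloor,\qquad0\le a\le b.$$

This function is non-decreasing and takes values in $[3,\gamma b/2]$. Call a block $a\in\mathcal H$ *good* if all three of the following hold:

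- $u(a+1)=u(a)$;
- $a-u(a)-2\ge0$;
- none of the five blocks $a-u(a)-2,\dots,a-u(a)+2$ lies in $\mathcal H$.

For large $b$, the first two conditions together exclude at most $2\delta^2b$ blocks. Lemma-IV, applied to $u-2,\dots,u+2$, shows that the third excludes at most $25\delta^2b$. So the blocks of $\mathcal H$ that are not good number at most $27\delta^2b\le54\delta|\mathcal H|$.

Every cell lies in a block $a\in\mathcal H$ of one such interval, and all these blocks contain equally many cells. Thus at least $(1-54\delta)Q$ cells lie in good blocks.

For a good block and $t_a\le t\le t_{a+1}$, we have

$$\phi_i(t)\in[\,t_{a-u(a)-1},\ t_{a-u(a)+1}\,].$$

This is exactly the interval $\mathcal R$ of the five blocks above. Hence, in a cell of a good block, (★) applies with $z$ equal to $g\ell_2$ minus the number of slots of the cell in which $i$ is active. Summing over these cells, flow-line $i$ is served at least

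$$(1-54\delta)\Lambda/m_j-V_i/m_j-Q$$

times. Summing over the typical members gives at least $(1-56\delta)\Lambda-V/m_j-Qm_j$ services. Since $m_j\ge b$, we have $V/m_j\le\kappa Z\le\delta\Lambda$. Also $Qm_j\le\delta\Lambda$. This proves the required bound for group $j$, and so the contradiction.

It follows that $V>\kappa bZ$ with probability at least $1/2$. For some fixed choice of teams, therefore, $E[V]\ge\kappa bZ/2=\Omega(M^{1/K}N)$. Since $\ell$ can be arbitrarily large, so can $N$. ∎

### C. Deterministic Policies and HLF-D

***Theorem-III:*** *For $p=1$, every deterministic online policy of bandwidth $\sigma$ has competitive ratio at least $M/(6\lceil\sigma\rceil)$, even if it is told each setup time when that setup begins.*

***Proof:*** Take $n_i=M^2$ and $\Theta=4M^5$. Simulate the policy, setting $c_i(0)=\Theta$ and $c_i(k)=\max(0,(k+1)\Theta-\tau_{ik})$. As the policy and the channel are deterministic, this defines a fixed instance. If some sample is never served, complete the instance arbitrarily.

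If $V\ge M^5$, we are done, because $\mathrm{OPT}\le M^4$ by (2). Otherwise, for every $k$, the $k$-th samples of all flow-lines become active together in slot $k\Theta+1$. Each of these $M^2$ rounds costs at least $M^2/(2\lceil\sigma\rceil)$, so $V\ge M^4/(2\lceil\sigma\rceil)$. Moreover, $k\Theta-M^5<r_{ik}\le k\Theta$.

Draw independent uniform $y_i\in\{0,\dots,M^2-1\}$ and put $v_{ik}=r_{ik}+k+y_i$. Values from different rounds never coincide. Two values from the same round coincide with probability at most $M^{-2}$. So some choice of the $y_i$ gives at most $M^2/2$ coinciding pairs in total.

Sort the samples by $v_{ik}$. Serve each in slot $v_{ik}+e$, where $e$ counts the samples, up to and including it, whose value equals that of their predecessor. These slots are distinct, respect the setup times, and have $e\le M^2/2$. By (1), $\mathrm{OPT}\le3M^3$. ∎

When no sample is critical, HLF-D serves the sample that has waited longest. Reference [2] allows any tie-breaking rule.

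***Theorem-IV:*** *Fix $p\in(0,1]$ and let $\sigma=1$. The policy that serves the longest-waiting sample, with ties broken in favour of the lower index, has competitive ratio $\Theta(M)$.*

***Proof:*** The policy is work-conserving, so its ratio is at most $M/p$. For the lower bound, put $g=2/p$ and $D=\lceil M^2+g(M+1)\rceil$. Take $n_i=M$, $c_i(0)=0$, and $c_i(k)=D-i$ for $k\ge1$.

We claim that $\tau_{1k}<\dots<\tau_{Mk}$ for every $k$ and every channel realization. This holds for $k=1$. If it holds for $k$, the next activation slots $\tau_{ik}+D-i+1$ are non-decreasing in $i$, so it holds for $k+1$. Since $r_{iM}=(M-1)(D-i)$, equation (1) gives $V_i\ge(M-1)(i-1)$. Hence $V\ge M(M-1)^2/2$.

Now take $w$ from Lemma-III and use the targets $s_{ik}=r_{ik}+g(M-i)+wk$, which reverse the order of service. Targets with the same $k$ differ by at least $g$. Each target of round $k+1$ exceeds each target of round $k$ by at least $D-M^2-gM\ge g$. Lemma-III gives $\mathrm{OPT}=O(M^2)$. ∎

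## V. RESULTS AND DISCUSSION

Table-II collects the bounds of Theorem-I and Theorem-II, for fixed $p$ and $\sigma$ and known $N$.

**TABLE-II: Best Randomized Competitive Ratio**

| Bandwidth | Lower bound | Upper bound (ROL) |
|---|---|---|
| $\sigma=1$ | $\Omega(M^{1/2})$ | $O(M^{3/4}\log^2M)$ |
| $1<\sigma<2$ | $\Omega(M^{1/2})$ | $O(M^{1/2}\log^2M)$ |
| $2<\sigma<3$ | $\Omega(M^{1/3})$ | $O(M^{1/3}\log^2M)$ |
| Non-integer $\sigma>1$ | $\Omega(M^{1/\lceil\sigma\rceil})$ | $O(M^{1/\lceil\sigma\rceil}\log^2M)$ |
| Integer $\sigma\ge2$ | $\Omega(M^{1/(\sigma+1)})$ | $O(M^{1/\sigma}\log^2M)$ |

Raising the bandwidth from $1.01$ to $1.99$ leaves the exponent unchanged, while $2.01$ lowers it from $1/2$ to $1/3$. The two proofs explain this in the same way. Flow-lines whose accumulated delays lie on one time scale can share one unit of bandwidth. Each further scale can be made to demand another unit.

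Logarithmic bandwidth does give a polylogarithmic ratio. Lemma-II with $L=\lceil\log_2M\rceil$, $b=2$ and $\varepsilon=1/10$ gives ratio $O(\log^4M)$ whenever $\sigma\ge2L$.

Theorem-IV does not contradict the theorem of [2], which concerns a utility under Assumption I. It shows how much that assumption hides. With policy-independent arrivals, the same rule minimizes the total stale age exactly. With the loop closed, it can lose a factor of order $M$, and channel noise does not help.

The results have four limitations:

- The exponent is not determined at integer $\sigma$, including the unaugmented case $\sigma=1$.
- The objective is the sum of the stale ages. No guarantee is claimed for the utility or the RMS jitter of [2].
- ROL sometimes holds a sample for a long time, so it does not meet hard deadlines.
- The bounds are asymptotic and worst-case, and the lower-bound instances use long setup times. They do not predict the performance of a small network with typical traffic.

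## VI. CONCLUSION

For one-slot samples without hard deadlines, closing the loop turns a problem that every work-conserving policy solves exactly into one with a polynomial competitive ratio. For every fixed non-integer bandwidth factor $\sigma>1$, and with the number of samples known, the best randomized ratio is $M^{1/\lceil\sigma\rceil}$ up to a factor $O(\log^2M)$. ROL attains it by delaying flow-lines deliberately and at random. On a reliable channel, deterministic policies cannot improve on the trivial order $M$ at any fixed bandwidth. The exponent at integer $\sigma$, and a comparable theory with hard deadlines and flow-line regeneration, remain open.
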